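# The Worst Contraction of an Offset Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Composing a function class with a Lipschitz map can increase its offset Rademacher complexity. We determine how large the complexity can become, up to absolute constants, for every bounded, convex, symmetric class and every sample. The worst contraction at offset $\eta\le 1$ has the order of the *average* of the original complexities over all offsets in $(0,\eta)$. One fixed loss, a multiple of $u^2\sin(1/u)$, attains this value for every class when the labels are chosen suitably, and no continuously differentiable loss does. The formula yields the optimal contraction factor $\log(e+\eta\sqrt n)$ with no entropy assumption. It also shows that on such classes the Wills functional is, up to constants, the smallest upper bound on offset Gaussian complexity that satisfies contraction. The main ingredient is geometric: a convex symmetric class can be folded, one coordinate at a time, so that its global entropy becomes local entropy.

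## 1. Introduction

Offset Rademacher complexity subtracts a quadratic penalty from the usual Rademacher process, which allows it to capture fast rates under square loss (Liang et al., 2015). Block, Rakhlin & Sellke (2026) showed that the penalty breaks the Ledoux–Talagrand contraction inequality. They constructed a convex symmetric class whose complexity grows by a factor $\log n$ under a Lipschitz map. They also bounded the possible growth for Donsker classes and small offsets.

These results concern the worst class. They do not say which classes lose a factor, or how much a given class loses. For classical Rademacher complexity there is nothing to ask, since the identity is always a worst contraction. With an offset, the supremum over contractions is a new measure of the size of a class. It is the best bound on the composed class that uses only the Lipschitz constant of the loss. We therefore ask:

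> *For a given function class, what does the worst contraction of its offset Rademacher complexity measure?*

For every bounded, convex, symmetric class $\mathcal F$ and every $\eta\in(0,1]$, we prove that

$$\sup_{\phi}\ \mathcal R_n^\eta(\phi\circ\mathcal F)\ \asymp\ \frac1\eta\int_0^\eta \mathcal R_n^s(\mathcal F)\,ds. \tag{1}$$

The offset complexities of $\mathcal F$ itself thus determine the cost of contraction. As $\eta\downarrow0$, equation 1 reduces to the classical inequality, up to a constant. The harder direction is the lower bound, which requires an extremal contraction for a class whose only known structure is convexity and symmetry.

Section 1.1 fixes notation and Section 1.2 reviews earlier work. Section 2 states the results. The two directions of equation 1 are proved in Sections 3 and 4, and the appendices contain the remaining proofs.

### 1.1. Preliminaries on Offset Complexity

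Fix a sample $x_1,\dots,x_n$ and identify a class $\mathcal F$ with the closure of its set of vectors $(f(x_i))_{i\le n}$. We call $\mathcal F$ **admissible** if it is convex, symmetric, contained in $[-1,1]^n$ and not equal to $\{0\}$. With $\epsilon_i$ independent random signs, the **offset Rademacher complexity** and its average are

$$\mathcal R_n^\eta(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\big[\epsilon_if(x_i)-\eta f(x_i)^2\big],\qquad \overline{\mathcal R}_n^\eta(\mathcal F)=\frac1\eta\int_0^\eta\mathcal R_n^s(\mathcal F)\,ds .$$

Replacing the signs by standard Gaussians $g_i$ defines $\mathcal G_n^\eta$ and $\overline{\mathcal G}_n^\eta$. In the same normalization, the logarithm of the **Wills functional** is

$$\mathcal W_n^\eta(\mathcal F)=\frac1{2\eta n}\log\mathbb E\exp\Big(2\eta\sup_{f\in\mathcal F}\sum_{i=1}^n\big[g_if(x_i)-\eta f(x_i)^2\big]\Big).$$

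A **contraction** is a tuple $\phi=(\phi_1,\dots,\phi_n)$ of 1-Lipschitz maps $\mathbb R\to\mathbb R$, acting by $(\phi\circ f)(x_i)=\phi_i(f(x_i))$. The maps may depend on $i$, as in Ledoux & Talagrand (1991), and we do not require $\phi_i(0)=0$. The basic example is a loss $\psi$ with labels $y_i$, namely $\phi_i(u)=\psi(u-y_i)$. We write $\psi(\mathcal F-y)$ for the resulting class.

The Euclidean norm is $|\cdot|$, its closed unit ball is $B$, and $\|\cdot\|_n=|\cdot|/\sqrt n$. Covering numbers $\mathcal N$ use closed balls centered in the set. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants.

We use four standard facts. In each, $\xi\in\mathbb R^n$ has independent coordinates that are either all Rademacher or all standard Gaussian.

**(F1) Contraction with a fixed penalty** (Meir & Zhang, 2003). If $|a_i(t)-a_i(t')|\le|b_i(t)-b_i(t')|$ for all $i,t,t'$, then for every function $h$,
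$$\mathbb E\sup_t\Big[h(t)+\sum_i\xi_ia_i(t)\Big]\le\mathbb E\sup_t\Big[h(t)+\sum_i\xi_ib_i(t)\Big].$$
The Gaussian case follows by conditioning on the $|\xi_i|$.

**(F2) Sudakov minoration** (Talagrand, 2014, Chapters 2 and 5). If a finite set $S\subset[-1,1]^n$ has pairwise distances at least $a$, then $\mathbb E\max_{t\in S}\langle\xi,t\rangle\gtrsim\min(a\sqrt{\log|S|},a^2)$.

**(F3) Concentration** (Ledoux, 2001). If $Z_1,\dots,Z_M$ are convex $L$-Lipschitz functions of $\xi$, then $\mathbb E\max_pZ_p\le\max_p\mathbb EZ_p+CL\sqrt{\log M}$.

**(F4) Khintchine–Kahane inequality** (Latała & Oleszkiewicz, 1994). If $Z$ is a seminorm of $\xi$, then $\mathbb EZ^2\le2(\mathbb EZ)^2$. The Gaussian case follows from the central limit theorem.

### 1.2. Related Work

**Offset Rademacher Complexity.** Inequalities such as (F1) leave the penalty unchanged; see also Liang et al. (2015) and Vijaykumar (2021). The closest work is Block et al. (2026), where the map acts on the penalty too. For convex symmetric Donsker classes and $\eta\le(4\sqrt{\log n})^{-1}$, they obtain the factor $\sqrt{\log n}\,(1+1/\eta)$. They leave non-Donsker classes and constant $\eta$ open. Their lower bound folds the distant parts of one specially designed line segment toward the origin, and we take the idea of folding from them. Our contribution is to show that every admissible class can be folded optimally, and to compute the outcome. The random phases we use are related to those in random Fourier features (Rahimi & Recht, 2007) and universal quantization (Boufounos, 2012).

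**The Wills Functional and Local Entropy.** Mourtada (2025) proved that the Wills functional satisfies contraction, and characterized it through global covering numbers and local Gaussian widths. The splitting in Section 3.2 is a Rademacher version of his upper bound. Pathak & Zhivotovskiy (2026) integrate over the penalty parameter to represent the ordinary width of a convex set.

Bounding global entropy by a sum of local entropies goes back at least to Yang & Barron (1999). Local entropy determines the minimax rate over a convex set (Neykov, 2023). Global and local fixed points of a convex class are known to be comparable up to a logarithm (e.g., Bartl & Mendelson, 2025). Our upper bound combines tools from this literature. We know of no earlier class-by-class lower bound.

## 2. Main Results

### 2.1. The Worst Contraction

**Theorem 2.1.** *For every admissible $\mathcal F$ and every $\eta\in(0,1]$,*
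$$\sup_\phi\mathcal R_n^\eta(\phi\circ\mathcal F)\asymp\overline{\mathcal R}_n^\eta(\mathcal F),$$
*where $\phi$ ranges over contractions. The same holds with $\mathcal G$ in place of $\mathcal R$.*

The upper bound applies in particular to a single Lipschitz function. It is linear in the complexities, so it also holds in expectation over a random sample.

The lower bound needs some dependence on $i$. A single function maps the class of constants to constants, so the image has complexity at most $1/(4\eta n)$, while the average is larger by a logarithm. Labels supply enough dependence, even with the loss fixed in advance. Throughout, let
$$\ell(u)=u^2\sin(1/u),\qquad \ell(0)=0 .$$
This function is differentiable and 3-Lipschitz.

**Theorem 2.2.** *There is an absolute constant $\kappa\in(0,1/8]$ with the following property. For every $n$, admissible $\mathcal F$ and $\eta\in(0,1]$, there are labels $y\in[-1/2,0]^n$ such that*
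$$\mathcal R_n^\eta\big(\kappa\ell(\mathcal F-y)\big)\gtrsim\overline{\mathcal R}_n^\eta(\mathcal F). \tag{2}$$
*No continuously differentiable function can replace $\kappa\ell$, for any implied constant and any bounded interval of labels.*

Theorem 2.1 identifies the classes for which contraction costs only a constant factor: those with $\overline{\mathcal R}_n^\eta\lesssim\mathcal R_n^\eta$. For example, if $\mathcal R_n^s\lesssim(\eta/s)^\gamma\mathcal R_n^\eta$ for $s\le\eta$ and some $\gamma\in[0,1)$, the factor is $O(1/(1-\gamma))$. A logarithm appears when $\mathcal R_n^s$ behaves like $1/s$ over many scales, as it does for parametric classes. Maximizing over classes gives the optimal uniform factor.

**Corollary 2.3.** *For every admissible $\mathcal F$, $\eta\in(0,1]$ and contraction $\phi$,*
$$\frac{\mathcal R_n^\eta(\phi\circ\mathcal F)}{\mathcal R_n^\eta(\mathcal F)}\lesssim\log\frac{e\,\mathcal R_n^0(\mathcal F)}{\mathcal R_n^\eta(\mathcal F)}\lesssim\log(e+\eta\sqrt n).$$
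*For every $n$ and $\eta$, some $\mathcal F$ and $\phi$ attain the last bound up to a constant.*

This removes both the Donsker assumption and the requirement $\eta\to0$ from the upper bound of Block et al. (2026), answering their two questions. For $\eta>1$ it gives the factor $O(\eta\log(en))$, because $\mathcal R_n^\eta(\phi\circ\mathcal F)\le\mathcal R_n^1(\phi\circ\mathcal F)$ and $\mathcal R_n^1(\mathcal F)\le\eta\mathcal R_n^\eta(\mathcal F)$.

### 2.2. Global Entropy and the Wills Functional

The lower bounds rest on the next theorem. Its hypothesis allows the entropy to be spread over the whole class. Its conclusion places that entropy in one ball whose radius is comparable to the separation.

**Theorem 2.4.** *Let $\mathcal F$ be admissible, $\eta\in(0,1]$ and $\varepsilon>0$, and suppose that $\log\mathcal N(\mathcal F,\|\cdot\|_n,\varepsilon)\ge n\eta^2\varepsilon^2$. Then there are labels $y\in[-1/2,0]^n$ and $h_1,\dots,h_M\in\ell(\mathcal F-y)$ with*
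$$\log M\gtrsim n\eta^2\varepsilon^2,\qquad \|h_p\|_n\lesssim\varepsilon,\qquad\|h_p-h_q\|_n\gtrsim\varepsilon\quad(p\ne q).$$

The critical radius defined by global entropy can overestimate the minimax rate over $\mathcal F$. Theorem 2.4 shows that it is the correct rate for the hardest Lipschitz link applied to $\mathcal F$.

**Corollary 2.5.** *Let $\mathcal F$ be admissible and $\sigma\ge1$. For a known contraction $\phi$, let $\mathfrak M(\phi)$ be the minimax risk, in $\|\cdot\|_n^2$, of estimating $\phi\circ f$ from $Y_i=\phi_i(f(x_i))+\sigma g_i$ with $f\in\mathcal F$. Then*
$$\sup_\phi\mathfrak M(\phi)\asymp\varepsilon_*^2,\qquad \varepsilon_*=\sup\{\varepsilon>0:\log\mathcal N(\mathcal F,\|\cdot\|_n,\varepsilon)\ge n\varepsilon^2/\sigma^2\}.$$

Block et al. (2026) suggest the Wills functional as a better-behaved substitute for offset complexity. Our next result shows that no substantially smaller substitute exists. It also gives the sharp constant in the Gaussian upper bound.

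**Theorem 2.6.** *For every admissible $\mathcal F$, every $\eta>0$ and every contraction $\phi$,*
$$\mathcal G_n^\eta(\phi\circ\mathcal F)\le\mathcal W_n^\eta(\mathcal F)\le2\,\overline{\mathcal G}_n^\eta(\mathcal F). \tag{3}$$
*The constant 2 is optimal, even between the outer terms. If $\eta\le1$, then $\mathcal W_n^\eta(\mathcal F)\asymp\sup_\phi\mathcal G_n^\eta(\phi\circ\mathcal F)$.*

The first inequality in equation 3 is a direct consequence of Mourtada's comparison theorem. By the last statement, when $\eta\le1$, any functional that dominates $\mathcal G_n^\eta$ and does not increase under contractions is at least $c\,\mathcal W_n^\eta$ on admissible classes.

Finally, the lower bounds fail without convexity.

**Proposition 2.7.** *For infinitely many $n$ there is a symmetric, star-shaped $\mathcal F\subset[-1,1]^n$ with $n\overline{\mathcal R}_n^1(\mathcal F)\gtrsim\log^2n$ and $\sup_\phi n\mathcal R_n^1(\phi\circ\mathcal F)\lesssim\log n$. Moreover, Theorem 2.4 fails for the class of thresholds.*

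## 3. Proof of the Upper Bound

In Sections 3 and 4, $\xi$ may be Rademacher or Gaussian. We first rescale. For $T\subset\mathbb R^n$ define
$$\Psi(T)=\mathbb E\sup_{t\in T}\big[\langle\xi,t\rangle-|t|^2\big],\qquad\overline\Psi(T)=\int_0^1\Psi(sT)\frac{ds}s .$$
From now on $T=\eta\mathcal F\subset[-\eta,\eta]^n$. Then $\Psi(T)=\eta n\mathcal R_n^\eta(\mathcal F)$ and $\overline\Psi(T)=\eta n\overline{\mathcal R}_n^\eta(\mathcal F)$, and likewise for $\mathcal G$. A contraction $\phi$ of $\mathcal F$ corresponds to the contraction $\eta\phi_i(\cdot/\eta)$ of $T$.

Let $w(R)=\mathbb E\sup_{t\in T\cap RB}\langle\xi,t\rangle$. The map $s\mapsto\Psi(sT)$ is nondecreasing, and for $s\in(0,1]$,
$$\Psi(sT)\ge s\Psi(T),\qquad \Psi(sT)\ge s\,w(R)-s^2R^2. \tag{4}$$
In particular, $0<\Psi(T)\le\overline\Psi(T)\le\mathbb E\sup_{t\in T}\langle\xi,t\rangle$.

### 3.1. Local Entropy

Let $e^{k(R)}$ be the largest size of a subset of $T\cap RB$ whose pairwise distances exceed $R/2$, and set
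$$\Sigma(r)=\sum_{j\ge0}k(2^jr).$$
Shrinking a packing toward the origin shows that $k$ is nonincreasing. It vanishes for large $R$, and each nonzero value is at least $\log2$.

For $t\in T$, the map $u\mapsto(u-t)/2$ sends $T\cap(t+2RB)$ into $T\cap RB$. So $T\cap(t+2RB)$ has an $R$-net of size at most $e^{k(R)}$. For Euclidean covering numbers this gives
$$\log\mathcal N(T,R)\le\log\mathcal N(T,2R)+k(R),\qquad\text{and hence}\qquad\log\mathcal N(T,r)\le\Sigma(r). \tag{5}$$

**Lemma 3.1.** *There is an absolute constant $C_0$ such that $\Sigma(r)\lesssim\overline\Psi(T)$ for $r^2=C_0\overline\Psi(T)$.*

*Proof.* By (F2), $w(R)\ge c_0\min(R\sqrt{k(R)},R^2)$ for an absolute $c_0\in(0,1]$. Take $C_0=9/c_0^2$ and let $R\ge r$. Equation 4 with $s=c_0/2$ gives
$$w(R)\le2\overline\Psi(T)/c_0+c_0R^2/2<c_0R^2 .$$
Therefore $k(R)<R^2$ and $w(R)\ge c_0R\sqrt{k(R)}$.

If $k(R)>0$, put $s_R=c_0\sqrt{k(R)}/(2R)\le1/2$. Equation 4 gives $\Psi(s_RT)\ge c_0^2k(R)/4$. Doubling $R$ at least halves $s_R$, so the intervals $(s_R,2s_R)$ with $R=2^jr$ are disjoint subsets of $(0,1)$. Integrating over them yields $\overline\Psi(T)\ge(c_0^2/4)(\log2)\,\Sigma(r)$. $\square$

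### 3.2. The Upper Bound in Theorem 2.1

Take $r$ from Lemma 3.1 and a smallest $r$-net $P$ of $T$. By equation 5, $\log|P|\lesssim r^2$. For $p\in P$ define
$$Z_p=\sup_{t\in T,\ |t-p|\le r}\langle\xi,\phi(t)-\phi(p)\rangle .$$
If $|t-p|\le r$, then $|\phi(t)|^2\ge|\phi(p)|^2/2-r^2$. Hence
$$\Psi(\phi(T))\le\mathbb E\max_{p\in P}\Big[\langle\xi,\phi(p)\rangle-\tfrac12|\phi(p)|^2\Big]+\mathbb E\max_{p\in P}Z_p+r^2 .$$

The first term is at most $\log|P|$, since $\mathbb Ee^{\langle\xi,v\rangle-|v|^2/2}\le1$ for every $v$. By (F1) and equation 4,
$$\mathbb EZ_p\le2w(r/2)\le2\Psi(T)+r^2/2\lesssim r^2.$$
Each $Z_p$ is convex and $r$-Lipschitz, so (F3) bounds the second term by $Cr^2$. Thus $\Psi(\phi(T))\lesssim r^2\lesssim\overline\Psi(T)$. $\square$

## 4. Proof of the Lower Bound

We first show that if $\overline\Psi(T)$ is much larger than $\Psi(T)$, then the local entropies have a large sum. At each scale where local entropy changes slowly, convexity provides a packing that lies near a coordinate box. Adding these packings across scales produces a large set that remains separated when each coordinate difference is truncated at a small level. The oscillations of $\ell$ then carry out that truncation.

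### 4.1. Reduction to Entropy

**Lemma 4.1.** *If $r^2\ge\Psi(T)$, then $\overline\Psi(T)\le20\,(r^2+\Sigma(r))$.*

*Proof.* A maximal packing of $T\cap RB$ is an $R/2$-net, and the approximation errors lie in $2(T\cap\frac R4B)$. Therefore
$$w(R)\le R\sqrt{2k(R)}+2w(R/4).$$
For $v_j=w(4^jr)/(4^jr)$ this gives $v_j^2\le4k(4^jr)+v_{j-1}^2/2$. Equation 4 gives $v_0\le2r$. Since $w$ is bounded, $\sum_jv_j^2$ is finite, and summing the recursion shows that
$$\sum_{j\ge0}v_j^2\le8r^2+8\Sigma(r).$$

Let $Z=\sup_{t\in T\cap RB}\langle\xi,t\rangle$. For $t\in T$ with $|t|>R$ we have $\langle\xi,t\rangle\le|t|Z/R$, so $s\langle\xi,t\rangle-s^2|t|^2\le Z^2/(4R^2)$. For $|t|\le R$ the same expression is at most $sZ$. By (F4),
$$\Psi(sT)\le s\,w(R)+\frac{w(R)^2}{2R^2}.$$
With $s=8^{-j}$ and $R=4^jr$, the right side equals $2^{-j}rv_j+v_j^2/2$, which is at most $4^{-j}r^2/2+v_j^2$. The claim follows from $\overline\Psi(T)\le(\log8)\sum_{j\ge0}\Psi(8^{-j}T)$. $\square$

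### 4.2. One Scale

For $\theta\in[0,\infty)^n$ define
$$\|v\|_\theta^2=\sum_i\min(v_i^2,\theta_i^2).$$
This satisfies the triangle inequality, $\|v\|_\theta\le|v|$, and $\|\lambda v\|_{\lambda\theta}=\lambda\|v\|_\theta$ for $\lambda>0$.

A packing by sparse vectors with unrelated supports would not survive truncation. However, a sum of such vectors reveals its summands, so averages of them would have much more entropy at a slightly finer scale. The next lemma makes this precise.

**Lemma 4.2.** *Suppose $k:=k(R)>0$ and $k(2^{-24}R)\le2k$. Then there are $P\subset T\cap RB$ and $\theta\in[0,2\eta]^n$ such that $|P|\ge e^{k/2}$, $|\theta|\lesssim R$, and $\|p-p'\|_\theta\ge R/4$ for all distinct $p,p'\in P$.*

*Proof.* Let $P_0$ be a packing attaining $k(R)$, and let $m=2^{19}$. Draw $X_1,\dots,X_m$ independently and uniformly from $P_0$. By convexity, $Y=\sum_lX_l$ lies in $m(T\cap RB)$.

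Applying the first inequality of equation 5 to $T\cap RB$ twenty-four times gives $\log\mathcal N(T\cap RB,2^{-24}R)\le48k$. Hence there is a function $\hat Y$ of $Y$ that takes at most $e^{48k}$ values and satisfies $|\hat Y|\le mR$ and $|Y-\hat Y|\le R/32$. By independence, the mutual informations satisfy $\sum_lI(X_l;\hat Y)\le H(\hat Y)\le48k$. They are equal by symmetry, so
$$H(X_1\mid\hat Y)\ge k-48k/m\ge0.99k. \tag{6}$$

Let $\tau_i^2=\mathbb EX_{1,i}^2$, so that $|\tau|\le R$. The vector $Z=Y-X_1$ is independent of $X_1$, and $\mathbb EZ_i^2\le m^2\tau_i^2$. Thus each coordinate belongs to $E=\{i:|Z_i|>320m\tau_i\}$ with probability at most $320^{-2}$, and
$$\mathbb E\sum_{i\in E}X_{1,i}^2\le R^2/320^2 .$$
With probability at least $0.99$, the restriction of $X_1$ to $E$ therefore has norm at most $R/32$. For $i\notin E$,
$$|X_{1,i}|\le|\hat Y_i|+320m\tau_i+|Y_i-\hat Y_i|.$$
Let $Q(\hat Y)$ be the centered coordinate box with half-widths $|\hat Y_i|+320m\tau_i$. We have shown that $X_1$ is within distance $R/16$ of $Q(\hat Y)$ with probability at least $0.99$.

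For each value $\hat y$ of $\hat Y$, consider the points of $P_0$ within $R/16$ of $Q(\hat y)$. Fix $\hat y$ for which this set is largest, and call the set $P$. Fano's inequality for lists gives
$$H(X_1\mid\hat Y)\le0.06+0.01k+\log|P|,$$
where $0.06$ bounds the binary entropy of $0.01$. Since $k\ge\log2$, equation 6 yields $\log|P|\ge k/2$.

Let $\theta$ list the side lengths of $Q(\hat y)$, so $|\theta|\le642mR$. For distinct $p,p'\in P$ with nearest points $q,q'\in Q(\hat y)$,
$$\|p-p'\|_\theta\ge\|q-q'\|_\theta-R/8=|q-q'|-R/8\ge R/4 .$$
Finally, replacing $\theta_i$ by $\min(\theta_i,2\eta)$ does not change $\|p-p'\|_\theta$. $\square$

### 4.3. Combining the Scales

**Lemma 4.3.** *Let $0<\lambda\le1/50$, and suppose $\Sigma(r)\ge r^2$ and $k(r)\le\lambda^2r^2$. Then there are $\delta\in[0,2\lambda\eta]^n$ and a finite $U\subset T$ such that:*

1. *$|\delta|\le Cr$ and $\log|U|\ge r^2/600$, where $C$ does not depend on $\lambda$;*
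2. *$\|u-u'\|_\delta^2\ge r^2/60000$ for all distinct $u,u'\in U$;*
3. *$\max_i|u_i|\le\lambda\eta$ and $\sum_iu_i^4\le\lambda^4\eta^2r^2$ for all $u\in U$.*

*Proof.* **Choosing scales.** Let $R_j=2^{24j}r$ and $k_j=k(R_j)$. Call $j\ge1$ *flat* if $k_j>0$ and $k_{j-1}\le2k_j$. Every other $j\ge1$ has $k_j\le k_{j-1}/2$, so
$$r^2\le\Sigma(r)\le24\sum_{j\ge0}k_j\le48\Big(k_0+\sum_{j\text{ flat}}k_j\Big).$$
Each $k_j$ is at most $\lambda^2r^2$. We may therefore choose a set $J$ of flat indices for which $K=\sum_{j\in J}k_j$ lies in $[r^2/50,r^2]$. All indices $j,l$ below range over $J$. Let $P_j,\theta_j$ be given by Lemma 4.2 at radius $R_j$.

**The random point.** Set $\lambda_j=\lambda2^{-18j}$ and $d_j=\lambda_jR_j=\lambda2^{6j}r$. Draw $X_j$ uniformly from $P_j$, independently, and let $X=\sum_j\lambda_jX_j$. As $\sum_j\lambda_j\le\lambda$, we have $X\in T$ and $\max_i|X_i|\le\lambda\eta$. The $\ell_4$ norm of $X_j$ is at most $\sqrt{\eta R_j}$, so that of $X$ is at most
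$$\lambda\sqrt{\eta r}\sum_{j}2^{-6j}\le\lambda\sqrt{\eta r}.$$
Thus every value of $X$ satisfies item 3.

**The truncation levels.** Put $\alpha_j=k_j/d_j^2\le2^{-12j}$, so that $\sum_j\alpha_j\le1$, and define
$$\delta_i^2=\sum_j\alpha_j\lambda_j^2\theta_{j,i}^2 .$$
Then $\delta_i\le2\lambda\eta$ and $|\delta|^2=\sum_jk_j|\theta_j|^2/R_j^2\lesssim K$. Comparing coordinate by coordinate shows that for every $v$,
$$\|v\|_\delta^2\ge\sum_j\alpha_j\|v\|_{\lambda_j\theta_j}^2. \tag{7}$$

**A small-ball estimate.** Fix $z\in\mathbb R^n$. Call $j$ *good* if
$$\Big\|\sum_{l\ge j}\lambda_lX_l-z\Big\|_{\lambda_j\theta_j}\ge d_j/8 .$$
The omitted terms have total Euclidean norm at most $\sum_{l<j}d_l\le d_j/63$. A good $j$ therefore satisfies $\|X-z\|_{\lambda_j\theta_j}\ge d_j/10$. By equation 7,
$$\|X-z\|_\delta^2\ge G/100,\qquad\text{where } G=\sum_{j\text{ good}}k_j .$$

The points of $\lambda_jP_j$ are $d_j/4$-separated in $\|\cdot\|_{\lambda_j\theta_j}$. Given $(X_l)_{l>j}$, at most one value of $X_j$ fails to make $j$ good. This has probability at most $q=e^{-k_j/2}\le2^{-1/2}$, so
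$$\mathbb E\big[e^{-k_j\mathbf 1\{j\text{ good}\}}\,\big|\,(X_l)_{l>j}\big]\le q+(1-q)q^2\le\tfrac54q\le q^{1/3}=e^{-k_j/6}.$$
Whether $j$ is good depends only on $(X_l)_{l\ge j}$. Integrating out the $X_j$ in increasing order of $j$ gives $\mathbb Ee^{-G}\le e^{-K/6}$. Markov's inequality now yields
$$\mathbb P\big(\|X-z\|_\delta^2<K/1200\big)\le\mathbb P(G<K/12)\le e^{-K/12}. \tag{8}$$

Let $U$ be a maximal set of values of $X$ with pairwise $\|u-u'\|_\delta^2\ge K/1200$. The events in equation 8 with $z\in U$ cover the probability space. Hence $|U|\ge e^{K/12}$, which proves items 1 and 2. $\square$

### 4.4. Proof of Theorem 2.4

Near a small $\beta>0$, the function $\ell$ oscillates with amplitude and period of order $\beta^2$. On average it therefore truncates distances at $\beta^2$. We prove the following in Appendix A.

**Lemma 4.4.** *There is an absolute $\beta_0\in(0,1/4]$ such that, if $0<\beta\le\beta_0$, $|z|,|z'|\le\beta/2$ and $b$ is uniform on $[\beta,2\beta]$, then*
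$$\mathbb E\big(\ell(b+z)-\ell(b+z')\big)^2\gtrsim\min\big((z-z')^2,\beta^4\big).$$

For $b\in[0,1/2]^n$ define $\phi^b_i(v)=\eta\,\ell(v/\eta+b_i)$, so that $\phi^b(T)=\eta\,\ell(\mathcal F-y)$ with $y=-b$. By equation 5, Theorem 2.4 follows from the next proposition with $r=\eta\sqrt n\,\varepsilon$.

**Proposition 4.5.** *If $\Sigma(r)\ge r^2>0$, there is $b\in[0,1/2]^n$ such that $\phi^b(T)\cap[-1,1]^n$ contains at least $e^{cr^2}$ points with norms at most $Cr$ and pairwise distances at least $cr$.*

*Proof.* Let $\lambda\le\min(1/50,\beta_0^2/2)$ be a small absolute constant, fixed at the end.

**Case 1: $k(r)>\lambda^2r^2$.** Take every $b_i=1/\pi$. Since $\ell(1/\pi)=0$ and $\ell'(1/\pi)=1$, there is an absolute $a\in(0,1/4]$ such that
$$\phi_i^b(0)=0,\qquad \tfrac12\le(\phi_i^b)'\le2\ \text{ on }[-a\eta,a\eta]. \tag{9}$$
If $P_0$ is a packing attaining $k(r)$, then $\phi^b(aP_0)$ has the required properties.

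**Case 2: $k(r)\le\lambda^2r^2$.** Since $\Sigma(r)>0$, we have $k(r)\ge\log2$, and so $r^2\ge\lambda^{-2}\log2$. Take $\delta$ and $U$ from Lemma 4.3. Put $\beta_i=\sqrt{\delta_i/\eta}\le\beta_0$, and draw the $b_i$ independently and uniformly from $[\beta_i,2\beta_i]$.

For $u\in U$ we have $|\phi_i^b(u_i)|\le\eta(|u_i|/\eta+2\beta_i)^2\le1/2$. Consequently, for every outcome $b$,
$$|\phi^b(u)|^2\le8\eta^{-2}\sum_iu_i^4+128|\delta|^2\lesssim r^2 .$$

Fix distinct $u,u'\in U$. If $|u_i|/\eta>\beta_i/2$, then $\delta_i^2<16u_i^4/\eta^2$. So the coordinates where $u$ or $u'$ exceeds this range contribute at most $32\lambda^4r^2\le r^2/120000$ to $\|u-u'\|_\delta^2$. On every other coordinate, Lemma 4.4 gives
$$\mathbb E\big(\phi_i^b(u_i)-\phi_i^b(u_i')\big)^2\gtrsim\min\big((u_i-u_i')^2,\delta_i^2\big),$$
the case $\beta_i=0$ being trivial.

Thus $|\phi^b(u)-\phi^b(u')|^2$ is a sum of independent $[0,1]$-valued variables with total mean at least $c_1r^2$, where $c_1$ does not depend on $\lambda$. By Chernoff's bound, it is below $c_1r^2/2$ with probability at most $e^{-c_1r^2/8}$.

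Keep $\lceil e^{c_2r^2}\rceil$ points of $U$, where $c_2=\min(1/600,c_1/40)$. The probability that some pair is too close is at most $4e^{c_1r^2/20-c_1r^2/8}$. Because $r^2\ge\lambda^{-2}\log2$, this is less than 1 once $\lambda$ is small enough. $\square$

### 4.5. The Lower Bounds in Theorems 2.1 and 2.2

Set $r^2=\overline\Psi(T)/40$. It suffices to find $b\in[0,1/2]^n$ with $\Psi(\kappa\phi^b(T))\gtrsim r^2$.

Suppose first that $\Psi(T)\le r^2$. Lemma 4.1 gives $\Sigma(r)\ge r^2$, so Proposition 4.5 applies. Using (F2) on the resulting points,
$$\Psi(\kappa\phi^b(T))\ge c\kappa r^2-C\kappa^2r^2 .$$
Fixing $\kappa=\min(1/8,c/(2C))$ proves the claim in this case.

Suppose instead that $\Psi(T)>r^2$, and take every $b_i=1/\pi$. By equation 9, then (F1), then equation 4,
$$\begin{aligned}
\Psi(\kappa\phi^b(T))&\ge\mathbb E\sup_{t\in aT}\big[\kappa\langle\xi,\phi^b(t)\rangle-4\kappa^2|t|^2\big]\\
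&\ge\mathbb E\sup_{t\in aT}\big[\tfrac\kappa2\langle\xi,t\rangle-4\kappa^2|t|^2\big]
\ \ge\ \tfrac\kappa2\Psi(aT)\ \ge\ \tfrac{\kappa a}2r^2 .
\end{aligned}$$

This proves equation 2 and its Gaussian analogue. Since $\kappa\ell$ is 1-Lipschitz, it also completes the proof of Theorem 2.1. The last sentence of Theorem 2.2 is proved in Appendix C. $\square$

## 5. Discussion

For admissible classes and $\eta\le1$, the worst contraction of an offset complexity has the same order as its average over smaller offsets. With Gaussian noise, both have the order of the logarithm of the Wills functional. The gap between offset complexity and the Wills functional is therefore, class by class, the loss that some Lipschitz function causes.

Two questions remain. First, we do not know whether the Rademacher upper bound holds with the constant 2 of Theorem 2.6. Second, our extremal loss oscillates, and it would be interesting to compute the supremum over monotone or convex maps.

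The formula has no tree-dependent sequential analogue with an absolute constant. Letting $\eta\downarrow0$ would give contraction on every tree, which Theorem 2.3 of Block et al. (2026) rules out after rescaling and taking a convex hull.

## Impact Statement

The results are mathematical, and we foresee no direct societal effects.

## References

Bartl, D. and Mendelson, S. Do we really need the Rademacher complexities? arXiv:2502.15118, 2025.

Birgé, L. A new lower bound for multiple hypothesis testing. *IEEE Trans. Inf. Theory*, 2005.

Block, A., Rakhlin, A., and Sellke, M. On contraction of sequential and offset Rademacher complexities. *ICML*, 2026.

Boufounos, P. Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory*, 2012.

Hu, Y. Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.*, 1997.

Latała, R. and Oleszkiewicz, K. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.

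Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. *J. Eur. Math. Soc.*, 2025. arXiv:2303.07279.

Neykov, M. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 2023.

Pathak, R. and Zhivotovskiy, N. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

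Vijaykumar, S. Localization, convexity, and star aggregation. *NeurIPS*, 2021.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A. Proof of Lemma 4.4

Assume $h=z'-z>0$. Put $u=b+z$ and $v=u+h$, both of which lie in $[\beta/2,5\beta/2]$, and let $\mu=\min(h,\beta^2)$. From here on, primes denote derivatives in $b$. Define
$$\zeta=u^2e^{\mathrm i/u}-v^2e^{\mathrm i/v},\qquad\vartheta=\frac1u-\frac1v=\frac h{uv}.$$
Then $2(\ell(u)-\ell(v))^2=|\zeta|^2-\operatorname{Re}\zeta^2$. We show that $\mathbb E|\zeta|^2\gtrsim\mu^2$ and $|\mathbb E\zeta^2|\lesssim\beta\mu^2$. The lemma then follows by taking $\beta_0$ small.

**The main term.** We have $|\zeta|^2\ge2u^2v^2(1-\cos\vartheta)$. The function $\vartheta$ is monotone, with $|\vartheta'|\asymp h/\beta^3$ and values in $(0,4h/\beta^2]$. Its density is thus at most $C\beta^2/h$, and for $\varepsilon\le1$,
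$$\mathbb P\big(\operatorname{dist}(\vartheta,2\pi\mathbb Z)\le\varepsilon\big)\lesssim\frac{\beta^2}h\,\varepsilon\Big(1+\frac h{\beta^2}\Big)\lesssim\frac{\varepsilon\beta^2}\mu .$$
For $\varepsilon$ a small multiple of $\mu/\beta^2$, this probability is at most $1/2$. Hence $\mathbb E|\zeta|^2\gtrsim\beta^4\varepsilon^2\gtrsim\mu^2$.

**The oscillating term.** Suppose a real phase $\chi$ satisfies $|\chi'|\asymp\beta^{-2}$ and $|\chi''|\lesssim\beta^{-3}$, and an amplitude $A$ satisfies $|A|\lesssim\mu^2$ and $|A'|\lesssim\mu^2/\beta$. Integration by parts gives
$$|\mathbb EAe^{\mathrm i\chi}|\le\frac1\beta\Big(2\sup|A/\chi'|+\beta\sup|(A/\chi')'|\Big)\lesssim\beta\mu^2. \tag{10}$$

If $h\ge\beta^2$, apply equation 10 to each term of
$$\zeta^2=u^4e^{2\mathrm i/u}-2u^2v^2e^{\mathrm i(1/u+1/v)}+v^4e^{2\mathrm i/v}.$$

If $h<\beta^2$, write $\zeta=De^{\mathrm i/u}$ with $D=(u^2-v^2)+v^2(1-e^{-\mathrm i\vartheta})$. Then $|D|\lesssim h$ and
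$$|D'|=\big|-2h+2v(1-e^{-\mathrm i\vartheta})+\mathrm iv^2\vartheta'e^{-\mathrm i\vartheta}\big|\lesssim h/\beta .$$
So equation 10 applies with $A=D^2$ and $\chi=2/u$. $\square$

## B. Proof of Theorem 2.6

Here $\xi=g$ is Gaussian. Jensen's inequality gives $\mathcal G_n^\eta(\phi\circ\mathcal F)\le\mathcal W_n^\eta(\phi\circ\mathcal F)$. Theorem 4.1 of Mourtada (2025) states that the Wills functional of a set does not increase under a map that is 1-Lipschitz for the Euclidean norm. Together these prove the first inequality in equation 3.

For the second, let $S=2T$ and $D_s(z)=\operatorname{dist}(z,sS)^2$, and define
$$\Phi_s(z)=\sup_{u\in sS}\big[\langle z,u\rangle-\tfrac12|u|^2\big]=\tfrac12\big(|z|^2-D_s(z)\big),\qquad\Lambda(s)=\log\mathbb Ee^{\Phi_s(g)} .$$
Then $\Lambda(0+)=0$, $\Lambda(1)=2\eta n\mathcal W_n^\eta(\mathcal F)$ and $\mathbb E\Phi_s(g)=2\Psi(sT)$. A change of variables gives
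$$e^{\Lambda(s)}=(2\pi)^{-n/2}s^n\int e^{-s^2D_1(z)/2}\,dz .$$
Differentiating and changing variables back,
$$s\Lambda'(s)=n-\frac{\mathbb E\,D_s(g)e^{\Phi_s(g)}}{\mathbb E\,e^{\Phi_s(g)}} .$$

Hu (1997) proved that square-integrable convex functions $F,G$ of a standard Gaussian vector satisfy $\operatorname{Cov}(F,G)\ge\langle\mathbb E\nabla F,\mathbb E\nabla G\rangle$. Both $D_s$ and $e^{\Phi_s}$ are convex and even, so their covariance is nonnegative. Therefore
$$s\Lambda'(s)\le n-\mathbb ED_s(g)=4\Psi(sT).$$
Integrating gives $\Lambda(1)\le4\overline\Psi(T)$, which is the second inequality. The equivalence for $\eta\le1$ now follows from the Gaussian case of Theorem 2.1.

For optimality, take $\eta=1$, let $n$ be a power of two, and let $T$ consist of the constant vectors in $[-1,1]^n$. Then $\Psi(sT)\le\min(1/4,s\sqrt n)$, so $\overline\Psi(T)\le\frac18\log n+C$.

Let $H$ be an $n\times n$ Hadamard matrix, $h=\sqrt{(\log n)/n}$ and $M=\lfloor1/h\rfloor$. The values $\phi_i(jh)=hH_{ji}/2$, for $1\le j\le M$, extend to a contraction. Its image contains $M$ orthogonal vectors of norm $\frac12\sqrt{\log n}$. Hence
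$$\Psi(\phi(T))\ge\tfrac12\sqrt{\log n}\ \mathbb E\max_{j\le M}g_j-\tfrac14\log n=\big(\tfrac14-o(1)\big)\log n ,$$
and $\Psi(\phi(T))/\overline\Psi(T)\ge2-o(1)$. $\square$

## C. Remaining Proofs

**Proof of Corollary 2.3.** Let $w_\infty=\mathbb E\sup_{t\in T}\langle\xi,t\rangle=\eta n\mathcal R_n^0(\mathcal F)$. For $s\le1$ we have $\Psi(sT)\le\min(sw_\infty,\Psi(T))$. Integrating gives
$$\overline\Psi(T)\le\Psi(T)\log\big(ew_\infty/\Psi(T)\big),$$
and Theorem 2.1 yields the first bound.

Let $\rho=\max_{t\in T}|t|\le\eta\sqrt n$. By (F4), $w_\infty\ge\rho/\sqrt2$. Equation 4 with $s=\min(1,(2\sqrt2\rho)^{-1})$ gives $\Psi(T)\ge sw_\infty-s^2\rho^2\ge sw_\infty/2$. This proves the second bound.

For sharpness, let $T$ be a centered segment of half-length $L$. Then $\Psi(sT)=\mathbb E\sup_{|a|\le sL}(aZ-a^2)$, where $\mathbb EZ^2=1$ and $\mathbb E|Z|\ge2^{-1/2}$. Thus
$$\Psi(sT)\asymp\min(1,sL),\qquad\overline\Psi(T)\asymp\min(1,L)\log(e+L). \tag{11}$$
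The class of constants has $L=\eta\sqrt n$, and Theorem 2.1 applies. $\square$

**Proof of the last sentence of Theorem 2.2.** Let $\psi$ be continuously differentiable, and let the labels lie in a fixed bounded interval. Fix $L>1$ and $\eta=1$. For $n\ge L^2$, let $\mathcal F$ consist of the constants $a/\sqrt n$ with $|a|\le L$. By equation 11, $n\overline{\mathcal R}_n^1(\mathcal F)\gtrsim\log L$.

Since $\psi'$ is uniformly continuous on compact sets, we can write
$$\big(\psi(a/\sqrt n-y_i)\big)_{i\le n}=v+au+e(a).$$
Here $e(0)=0$, each $e_i$ is $(\omega_n/\sqrt n)$-Lipschitz on $[-L,L]$, and $\omega_n\to0$ uniformly in the labels. Then $|e(a)|\le\omega_nL$, and (F1) gives $\mathbb E\sup_a\langle\xi,e(a)\rangle\le\omega_nL$. Hence
$$n\mathcal R_n^1(\psi(\mathcal F-y))\le\mathbb E\sup_{a\in\mathbb R}\big[\langle\xi,v+au\rangle-\tfrac12|v+au|^2\big]+\omega_nL+\omega_n^2L^2 .$$
Shifting $a$ so that $v\perp u$ shows that the expectation is at most $1/2$. Letting $n\to\infty$ and then $L\to\infty$ contradicts equation 2 for $\psi$. $\square$

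**Proof of Corollary 2.5.** Let $P$ be the image under $\phi$ of a smallest $2\varepsilon_*$-net of $\mathcal F$. Then $\log|P|\le4n\varepsilon_*^2/\sigma^2$. The standard oracle inequality for least squares over a finite set bounds its risk by $C(\varepsilon_*^2+\sigma^2\log|P|/n)\lesssim\varepsilon_*^2$.

For the lower bound, apply Theorem 2.4 with $\eta=1/\sigma$ and $\varepsilon=\varepsilon_*/2$. Use the contraction $\phi_i(u)=\kappa'\ell(u-y_i)$ for a small absolute $\kappa'$. The resulting $M\ge2$ mean vectors are $c\kappa'\varepsilon$-separated in $\|\cdot\|_n$. Their pairwise Kullback–Leibler divergences are at most $C\kappa'^2n\varepsilon^2/\sigma^2\le\frac1{10}\log M$.

Under this divergence bound, Birgé's (2005) form of Fano's inequality shows that every test has maximal error probability at least an absolute constant. This holds for all $M\ge2$. Hence $\mathfrak M(\phi)\gtrsim\varepsilon_*^2$. $\square$

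**Proof of Proposition 2.7.** Let $n=m^2$ and split the coordinates into blocks $I_1,\dots,I_m$ of size $m$. Define $T=\{a\mathbf 1_{I_j}:|a|\le1,\ j\le m\}$.

Rounding $a$ to a multiple of $1/m$ gives at most $3n$ points that approximate $T$ within 1 in the $\ell_1$ norm, and hence also in the Euclidean norm. The splitting in Section 3.2 then gives $\Psi(\phi(T))\le\log(3n)+2$ for every contraction.

If $s\ge\sqrt{(\log m)/m}$, then $sT$ contains $m$ orthogonal vectors of norm $\sqrt{\log m}$. Applying (F2) to them and shrinking them by a small constant shows that $\Psi(sT)\gtrsim\log m$. Thus $\overline\Psi(T)\gtrsim\log^2n$ for large $m$.

Now let $T$ consist of the indicators of $\{1,\dots,j\}$, for $j\le n$. A ball of radius $r$ centered in $T$ contains at most $2r^2+1$ of them. So $\log\mathcal N(T,r)\ge r^2$ for $r^2=\frac12\log n$ and large $n$. The conclusion of Theorem 2.4, combined with (F2), would give a contraction with $\Psi(\phi(T))\gtrsim\log n$.

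However, with $a_i=\phi_i(1)$ and $b_i=\phi_i(0)$,
$$\Psi(\phi(T))\le\mathbb E\max_j\sum_{i\le j}(\epsilon_ia_i-a_i^2)+\mathbb E\max_j\sum_{i>j}(\epsilon_ib_i-b_i^2).$$
The process $\exp(2\sum_{i\le j}(\epsilon_ia_i-a_i^2))$ is a nonnegative supermartingale. The first maximum therefore exceeds $t>0$ with probability at most $e^{-2t}$. Reversing the order of the coordinates gives the same bound for the second. Hence $\Psi(\phi(T))\le1$ for every contraction, a contradiction. $\square$
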